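\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\one}{\mathds{1}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bk}{\mathbf k}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\es}{e^{\mathrm F}_{\mathrm s}}
\newcommand{\ec}{e^{\mathrm F}_{\mathrm c}}
\newcommand{\Esps}{E_{\mathrm{sp,s}}}
\newcommand{\Espc}{E_{\mathrm{sp,c}}}
\newcommand{\Ecol}{E_{\mathrm{col}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\begin{document}

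\title{Sphere-packing exponents with quantum side information and classical feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the compression of $n$ letters of a classical source with quantum side information when the compressed message is followed by a classical conversation, during which the encoder sends $o(n)$ further bits. No entanglement is available. Suppose that the side information consists of pure states, possibly together with a classical register, or of states whose supports intersect trivially in pairs. We prove that the optimal error exponent then equals the sphere-packing exponent at every positive rate, except possibly the one at which that exponent diverges. For pure states a single query is enough: the decoder asks for one bit of the source string. We obtain the dual result for pure-state channels, with feedback after the block and one noiseless bit for the reply. For arbitrary non-degenerate sources, equality holds on an interval beyond the critical rate. Unlike in the classical case, it need not hold at all rates. We construct mixed-state sources for which every such conversation misses the sphere-packing exponent by an arbitrarily large factor, although $O(\log n)$ additional qubits would attain it.
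\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Feedback has a peculiar place in information theory. Shannon proved that it cannot increase the capacity of a memoryless channel. In the same paper he showed that with feedback the zero-error capacity, for which no formula is known otherwise, is either zero or given by a linear program \cite{Sha56}. Feedback can thus greatly simplify the finer questions about the probability of error.

Error exponents give a second instance. For a classical channel, or a classical source with side information, the optimal exponent equals the sphere-packing exponent on one side of a critical rate, and is in general unknown on the other. A decoder which outputs a short list, however, attains the sphere-packing exponent on both sides. If this decoder may answer, it can describe its list, and a few noiseless bits from the encoder then single out the correct entry. The idea goes back to Shannon and Elias for channels \cite{Sha56,Eli88} and to Orlitsky for sources \cite{Orl90}.

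Cheng, Hanson, Datta and Hsieh \cite{CHDH} extended the duality of Ahlswede and Dueck \cite{AD82} to source coding with quantum side information and classical-quantum (c-q) channel coding. They also found an exact relation between the sphere-packing exponents of the two tasks, valid at every rate. These exponents are upper bounds \cite{Dal13,CHDH18}, and have since been shown to be achievable up to the critical rate \cite{Ren22,Ren24,LY24}. Beyond it, Oufkir, Tomamichel and Berta \cite{OTB24} attain the channel exponent by means of non-signalling correlations and one noiseless bit. It is natural to ask whether ordinary classical feedback can do the same. The list argument is no longer available: Dalai, Girardi and Lami \cite{DGL26} found pure-state channels whose zero-error list capacity lies below the rate at which the sphere-packing exponent diverges. Duan, Severini and Winter \cite{DSW16} determined when feedback allows a positive zero-error rate, but their codes for general c-q channels also reduce the output to a classical symbol before the receiver speaks.

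In this paper, we let the decoder keep a quantum state while it waits for the answer. The encoder first sends a message of rate $R$. The parties then hold a classical conversation, in which the encoder sends $o(n)$ more bits. Writing $\es(R)$ for the optimal error exponent and $\Esps(R)$ for the sphere-packing exponent, we ask when
\begin{equation}\label{eq:intro}
\es(R)=\Esps(R).
\end{equation}
Our answers are as follows. In the first two, we exclude the single rate at which the sphere-packing exponent jumps to infinity.
\begin{enumerate}[(i)]
\item Equation \eqref{eq:intro} holds at all positive rates if the side information is pure, or is pure given a classical register, or has supports which intersect trivially in pairs (Theorem~\ref{thm:iid}).
\item In the first two of these cases, the sphere-packing exponent is also the optimal exponent for sources of constant type $Q$, and for channel codes which are followed by such a conversation. In particular, the duality $\es(R,Q)=\ec(H(Q)-R,Q)$ is exact, and both sides are known (Theorem~\ref{thm:dual}).
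\item For every source whose sphere-packing exponent is still finite somewhere above the critical rate, \eqref{eq:intro} holds on an interval above the critical rate (Theorem~\ref{thm:iid}).
\item There are mixed-state sources and rates for which $\Esps(R)$ is finite and exceeds $\es(R)$ by an arbitrarily large factor. The loss disappears if the encoder may also send $O(\log n)$ qubits (Theorem~\ref{thm:gap}).
\end{enumerate}

The positive results rest on a simple observation. Label some pure states by strings of $m$ bits, and write their Gram matrix as $\one+\sum_j E_j$, where $E_j$ contains the overlaps of those pairs whose labels first differ in position $j$. If every $E_j$ has norm at most $1/m$, then
\[
\one+\sum_{j=1}^m E_j=\frac1m\sum_{j=1}^m(\one+mE_j)
\]
is a convex combination of Gram matrices, and so defines a measurement with outcome $j$. After this measurement, states whose labels agree in position $j$ are \emph{exactly} orthogonal. The decoder asks for bit $j$ and then decodes without error. Thus one query turns approximate orthogonality into perfect distinguishability.

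Section~\ref{sec:tasks} defines the tasks. In Section~\ref{sec:oneshot} we construct the codes and prove one-shot bounds. Section~\ref{sec:exp} derives the error exponents and gives the counterexample, and Section~\ref{sec:disc} discusses what remains open.

\section{The information-theoretic tasks}\label{sec:tasks}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms are binary. We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the Schatten norm. A \emph{test} is an operator $T$ with $0\le T\le\one$.

\subsection{Source coding with feedback}

A source consists of a distribution $p$ on a set $\cS$ of size $N\ge2$, and states $\rho^x$, $x\in\cS$, on a space $\cH$ of dimension $d$. Alice receives $x$ and Bob receives $\rho^x$. We put $A_x:=p(x)\rho^x$. The states are \emph{conditionally pure} if there is a decomposition $\cH=\bigoplus_y\cH_y$ such that
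\[
\rho^x=\bigoplus_y p(y|x)\proj{\psi_{x,y}}\qquad\text{for all }x.
\]
This class contains all families of pure states and all commuting families, and is closed under tensor products.

In a \emph{$(K,L)$-code}, Alice first sends a message $z\in[K]$. The inputs which lead to the same $z$ form a \emph{bin}. Finitely many rounds follow. In each, Bob applies an instrument with finitely many outcomes and announces the outcome, and Alice replies with a symbol from an alphabet fixed in advance. The sizes of her reply alphabets have product $L$, while Bob's messages may be arbitrarily long. Finally, Bob measures and outputs an estimate of $x$. Every action may depend on all earlier messages. Shared coins and Alice's coins can be fixed to their best values, so we take Alice to be deterministic.

A \emph{record} $u$ lists all messages and the estimate $\hat x_u$. Let $M_u\ge0$ be the effect on $\cH$ of Bob's outcomes in $u$, given Alice's messages in $u$. Let $S_u$ be the set of inputs for which Alice sends these messages, given Bob's. On input $x$, the record $u$ has probability $\Tr[M_u\rho^x]$ if $x\in S_u$, and zero otherwise. The probability of error is therefore
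\begin{equation}\label{eq:Pe}
\Pe=\sum_u\ \sum_{x\in S_u\setminus\{\hat x_u\}}\Tr[M_uA_x].
\end{equation}
Bob's effects sum to the identity when Alice's input is fixed, and also when her sequence of messages is fixed. Hence, for every $x$ and every $z$,
\begin{equation}\label{eq:records}
\sum_{u:\,x\in S_u}M_u=\one,\qquad \sum_{u\text{ beginning with }z}M_u=L\,\one .
\end{equation}

Most of our codes have a special form. Label the elements of $\cS$ by distinct strings of $m=\lceil\log N\rceil$ bits. A \emph{one-query code} is a $(K,2)$-code with a single round, in which Bob announces an index $j\in[m]$ and Alice replies with bit $j$ of her label.

For $\bx\in\cX^n$ let $\rho^{\bx}=\rho^{x_1}\otimes\dots\otimes\rho^{x_n}$. As in \cite{CHDH}, we consider two sequences of sources.
\begin{enumerate}[(i)]
\item \textbf{The i.i.d.\ case.} Here $\cS=\cX^n$ carries the product of a distribution $p$ of full support. For $R>0$ we define
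\[
\boxed{\ \es(R):=\sup\ \liminf_{n\to\infty}-\frac1n\log\Pe\ }
\]
where the supremum is over sequences of $(K_n,L_n)$-codes with $\log K_n\le nR+o(n)$ and $\log L_n=o(n)$.
\item \textbf{The constant type case.} Here $Q$ is a distribution with positive rational entries, $n$ runs over the multiples of their least common denominator, and $\bx$ is uniform on the type class $T_Q^n$. The exponent $\es(R,Q)$ is defined in the same way. We recall that $(n+1)^{-|\cX|}2^{nH(Q)}\le|T_Q^n|\le2^{nH(Q)}$.
\end{enumerate}
All our upper bounds remain valid with $\limsup$ in place of $\liminf$.

\subsection{Classical-quantum channel coding with feedback}

An \emph{$(M,L)$-code} for the channel $\mathscr W:x\mapsto\rho^x$ assigns a codeword in $\cX^n$ to each of $M$ equally likely messages. Once Bob has received all $n$ outputs, the parties hold a conversation as above, with noiseless replies. In other words, they use a $(1,L)$-code for the uniform source on the messages. The exponent $\ec(R)$ is defined by sequences of codes with $\log M_n\ge nR-o(n)$ and $\log L_n=o(n)$. Restricting the codewords to $T_Q^n$ gives $\ec(R,Q)$. If two outputs of $\mathscr W$ are orthogonal, the replies can be sent through $\mathscr W$ itself, and classical feedback is the only extra resource.

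\section{Operational bounds}\label{sec:oneshot}

We compare the optimal probability of error with the hypothesis-testing quantity
\begin{equation}\label{eq:eps}
\varepsilon(\lambda):=\min\Big\{\sum_{x}\Tr[A_x(\one-T_x)]\ :\ 0\le T_x\le\one,\ \sum_xT_x\le\lambda\one\Big\}.
\end{equation}
The overheads are powers of
\begin{equation}\label{eq:t}
t:=2\lceil\log(Nd)\rceil+100,\qquad\text{which satisfies}\quad m\le t\quad\text{and}\quad 2^t>2t^7Nd .
\end{equation}
The last inequality holds because $2^{t/2}\ge t^7$ and $2^{t/2}>2Nd$. At blocklength $n$ we have $t=O(n)$.

\begin{theo}[Pure and conditionally pure states]\label{thm:pure}
Every $(K,L)$-code for any source has $\Pe\ge\varepsilon(KL)$. Conversely, let $K$ be a positive integer.
\begin{enumerate}[(a)]
\item If the states are pure, there is a one-query code with $Kt^{11}$ bins and $\Pe\le\varepsilon(K)$.
\item If the states are conditionally pure, there is a $(K,2t^{12})$-code with $\Pe\le\varepsilon(K)$.
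\end{enumerate}
\end{theo}

Nothing is lost in the probability of error, so the theorem applies equally at zero error and in the strong converse regime. For general states a second term appears. It involves the overlaps
\[
F_q(A,B):=\big\|A^{\frac1{2q}}B^{\frac1{2q}}\big\|_q^q,\qquad q\ge2,
\]
which are the $\alpha$-$z$ quantities of \cite{AD15} with $\alpha=1/2$ and $z=q/2$. The usual union bound contains $F_2(A,B)=\Tr[\sqrt A\sqrt B]$. A query allows us to take $q$ as large as we like.

\begin{theo}[General states]\label{thm:mixed}
Suppose that each $A_x$ has at most $v$ distinct nonzero eigenvalues. For every positive integer $K$ and all $q\ge2$ and $r\ge1$, there is a one-query code with $Kt^6$ bins and
\[
\Pe\le27t^4\bigg[\varepsilon(K)+v^2(3vt^2)^q\Big(\frac2K\Big)^{r}\sum_x\Big(\sum_{x'}F_q(A_x,A_{x'})^{1/r}\Big)^{r}\bigg].
\]
\end{theo}

The decoder is constructed in Section~\ref{sec:query}, and the theorems are proven in Sections~\ref{sec:pure} and~\ref{sec:mixed}. In the constructions we assume $K\le N$, since otherwise Alice can send $x$. We use the following case of the matrix Chernoff bound.

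\begin{lemm}[{\cite[Theorem 1.1]{Tro12}}]\label{lem:chernoff}
Let $X_i$ be independent positive semidefinite $d'\times d'$ random matrices with $\|X_i\|\le c$ and $\|\sum_i\mathbb EX_i\|\le2c$. Then $\Pr[\|\sum_iX_i\|>tc]\le d'\,2^{-t}$ for $t\ge12$.
\end{lemm}

\subsection{Decoding with a single query}\label{sec:query}

In this subsection we identify each $x$ with its label, and write $x_j$ for its $j$th bit. Let $\cC\subseteq\cS$, and let $Z_x$, $x\in\cC$, be contractions on $\cH$. For $j\in[m]$, define a block matrix $C_j(\cC)$ with rows indexed by $\{x\in\cC:x_j=0\}$ and columns by $\{x'\in\cC:x'_j=1\}$. Its $(x,x')$ entry is $Z_x^\dagger Z_{x'}$ if $j$ is the first position in which $x$ and $x'$ differ, and zero otherwise.

\begin{lemm}[Query lemma]\label{lem:query}
Suppose that $\|C_j(\cC)\|\le1/m$ for all $j$. Then there is a decoder which makes one query and, whenever Alice's input is $x\in\cC$ and Bob's state is any $\rho$, outputs $x$ with probability at least $\Tr[\rho Z_xZ_x^\dagger]$.
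\end{lemm}

The proof describes a measurement through a decomposition of a Gram matrix, a device familiar from pure-state transformations \cite{CJW04}.

\begin{proof}
Let $\cK=\cH\oplus\bigoplus_{x\in\cC}\cH^{(x)}$, where each $\cH^{(x)}$ is a copy of $\cH$. Let $V_x:\cH\to\cK$ have the component $Z_x$ in $\cH$, the component $(\one-Z_x^\dagger Z_x)^{1/2}$ in $\cH^{(x)}$, and no others. Then $V_x$ is an isometry, and $V_x^\dagger V_{x'}=Z_x^\dagger Z_{x'}$ for $x\ne x'$. Every pair of labels has exactly one first position of difference. Hence
\[
\big(V_x^\dagger V_{x'}\big)_{x,x'}=\frac1m\sum_{j=1}^mG_j,\qquad
G_j:=\begin{pmatrix}\one&mC_j(\cC)\\ mC_j(\cC)^\dagger&\one\end{pmatrix},
\]
where the two blocks of $G_j$ correspond to $x_j=0$ and $x_j=1$. By hypothesis $G_j\ge0$. Let $V_{j,x}:\cH\to\cK_j$ be the block columns of $\sqrt{G_j}$, so that $G_j=(V_{j,x}^\dagger V_{j,x'})_{x,x'}$. These are isometries, and $V_{j,x}^\dagger V_{j,x'}=0$ whenever $x\neq x'$ and $x_j=x'_j$.

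Let $\tilde V_x:\cH\to\bigoplus_j\cK_j$ have the components $m^{-1/2}V_{j,x}$. The families $(V_x)$ and $(\tilde V_x)$ have the same Gram matrix. After enlarging $\cK_1$ if necessary, there is therefore an isometry $U:\cK\to\bigoplus_j\cK_j$ with $UV_x=\tilde V_x$ for all $x$.

Bob embeds $\cH$ in $\cK$, applies $U$, measures $j$ and announces it. If the reply is $\beta$, he measures the mutually orthogonal projections $V_{j,x'}V_{j,x'}^\dagger$ with $x'_j=\beta$, and guesses arbitrarily if none of them occurs. On input $x$, the effect on $\cK$ of a correct output is at least
\[
U^\dagger\Big(\bigoplus_jV_{j,x}V_{j,x}^\dagger\Big)U\ \ge\ U^\dagger\tilde V_x\tilde V_x^\dagger U=V_xV_x^\dagger .
\]
The compression of $V_xV_x^\dagger$ to $\cH$ is $Z_xZ_x^\dagger$.
\end{proof}

The norm condition can be reached by splitting a set into few parts. The next lemma is a block version of random paving \cite{BT91,Tro08}.

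\begin{lemm}[Paving]\label{lem:pave}
Suppose that
\begin{equation}\label{eq:pave}
\sum_{x\in\cC}Z_xZ_x^\dagger\le t\,\one,\qquad \|Z_x^\dagger Z_{x'}\|\le t^{-2}\quad\text{for all distinct }x,x'\in\cC .
\end{equation}
Then $\cC$ can be split into $t^6$ classes, each of which satisfies the hypothesis of Lemma~\ref{lem:query}.
\end{lemm}

\begin{proof}
The matrix $(Z_x^\dagger Z_{x'})_{x,x'}$ has norm $\|\sum_xZ_xZ_x^\dagger\|\le t$. The matrix $C:=C_j(\cC)$ is a direct sum of submatrices of it, one for each prefix of length $j-1$. So $\|C\|\le t$.

Assign the elements to classes independently and uniformly. Fix $j$ and a class $\cC'$, and let $\chi_x$ be the indicator of $x\in\cC'$. Let $g_x$ be row $x$ of $C$, with the columns outside $\cC'$ set to zero. Then
\[
g_xg_x^\dagger=\sum_{x'}\chi_{x'}C_{xx'}C_{xx'}^\dagger .
\]
Each term has norm at most $t^{-4}$, and the mean of the sum has norm at most $t^{-6}\|C\|^2\le t^{-4}$. By Lemma~\ref{lem:chernoff}, $\|g_x\|^2\le t^{-3}$ for all rows $x$, except with probability $Nd\,2^{-t}$.

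Condition on an assignment of the column indices for which this holds. Row and column indices are disjoint, so the variables $\chi_x$ of the rows remain independent. We have
\[
\|C_j(\cC')\|^2=\Big\|\sum_x\chi_xg_x^\dagger g_x\Big\| .
\]
Each term has norm at most $t^{-3}$, and the mean of the sum has norm at most $t^{-4}$. Hence $\|C_j(\cC')\|\le1/t\le1/m$, except with probability $Nd\,2^{-t}$. There are at most $t^7$ pairs $(j,\cC')$, so by \eqref{eq:t} the total probability of failure is less than one.
\end{proof}

\subsection{Building codes for pure states}\label{sec:pure}

The first condition in \eqref{eq:pave} comes from binning. For later use we combine it with an expurgation, in the spirit of \cite{CK81}.

\begin{lemm}[Binning]\label{lem:bin}
Let $T_x$ be tests with $\sum_xT_x\le K\one$, where $K\le N$ is a positive integer. Let $w(x,x')\ge0$ be symmetric, and let $r\ge1$. Then $\cS$ can be split into $K$ bins such that $\sum_{x\in\cC}T_x\le t\one$ for every bin $\cC$, and
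\begin{equation}\label{eq:bin}
\sum_{\cC}\ \sum_{\{x,x'\}\subseteq\cC}w(x,x')\le\Big(\frac2K\Big)^r\sum_x\Big(\sum_{x'}w(x,x')^{1/r}\Big)^r ,
\end{equation}
where the inner sum on the left is over unordered pairs of distinct elements.
\end{lemm}

\begin{proof}
Insert the elements one at a time. Call a bin admissible for $x$ if the sum of $w(x,x')^{1/r}$ over its present members $x'$ is at most $\frac2K\sum_{x'\in\cS}w(x,x')^{1/r}$. At least half of the bins are admissible, and we put $x$ into a uniformly chosen one of them. Since $\sum w\le(\sum w^{1/r})^r$, inequality \eqref{eq:bin} always holds.

Whatever has happened before, $x$ enters a given bin with probability at most $\min\{1,2/K\}$. That bin can thus be coupled to lie inside a set which contains each $x$ independently with this probability. As $T_x\ge0$, Lemma~\ref{lem:chernoff} with $c=1$ shows that the bin violates $\sum_{x\in\cC}T_x\le t\one$ with probability at most $d\,2^{-t}$. Finally, $Kd\,2^{-t}<1$.
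\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Given a $(K,L)$-code, let $T_x$ be the sum of $M_u$ over the records with $x\in S_u$ and $\hat x_u=x$. By \eqref{eq:records}, $T_x\le\one$ and $\sum_xT_x\le KL\one$. Also $\Pe=\sum_x\Tr[A_x(\one-T_x)]$, which gives $\Pe\ge\varepsilon(KL)$.

(a) Let $\rho^x=\proj{\psi_x}$, and let $(T_x)$ attain $\varepsilon(K)$. Put
\[
\phi_x:=\frac{T_x\psi_x}{\langle\psi_x|T_x|\psi_x\rangle^{1/2}},\qquad Z_x:=|\phi_x\rangle\langle\psi_x| ,
\]
with $\phi_x=0$ if the denominator vanishes. Then $Z_xZ_x^\dagger=\proj{\phi_x}\le T_x$ by the Cauchy--Schwarz inequality, and $\Tr[\rho^xZ_xZ_x^\dagger]=\Tr[\rho^xT_x]$.

Apply Lemma~\ref{lem:bin} with $w=0$. For $x$ in a bin $\cC$ we have $\sum_{x'\in\cC}|\langle\phi_x|\phi_{x'}\rangle|^2\le t$. So fewer than $t^5$ elements $x'\in\cC$ satisfy $|\langle\phi_x|\phi_{x'}\rangle|>t^{-2}$. A greedy colouring of $\cC$ with $t^5$ colours separates all such pairs, and each colour class satisfies \eqref{eq:pave}. Lemma~\ref{lem:pave} now gives $Kt^{11}$ classes in all. Alice sends her class, and Bob uses the decoder of Lemma~\ref{lem:query} for it. Each $x$ is decoded with probability at least $\Tr[\rho^xT_x]$.

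(b) Replacing each optimal test by its block-diagonal part $\bigoplus_yT_{x,y}$ preserves the constraints and the objective in \eqref{eq:eps}. Alice sends her bin from Lemma~\ref{lem:bin}, and Bob measures and announces $y$. Given the bin and $y$, the source has pure states, and the tests $T_{x,y}$ of this bin sum to at most $t\one$. By part (a), a reply with $t^{12}$ values and one query then give an error no larger than that of these tests. Averaging over the bin and $y$ proves the claim.
\end{proof}

\subsection{Building codes for mixed states}\label{sec:mixed}

For mixed states, one test can have a large overlap with very many others, each in a different direction, and colouring no longer helps. We remove these directions instead.

\begin{lemm}[Trimming]\label{lem:trim}
Let $v$ and $q$ be as in Theorem~\ref{thm:mixed}, let $\cC\subseteq\cS$, and let $\eta>0$. There are projections $P_x$, $x\in\cC$, with $\|P_xP_{x'}\|\le\eta$ for $x\ne x'$ and
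\[
\sum_{x\in\cC}\Tr[A_x(\one-P_x)]\le v^2\Big(\frac v\eta\Big)^q\sum_{\{x,x'\}\subseteq\cC}F_q(A_x,A_{x'}).
\]
\end{lemm}

\begin{proof}
Write the spectral decomposition as $A_x=\sum_{a>0}a\,\Pi_{x,a}$. Consider distinct $x,x'$ and eigenvalues $a$ of $A_x$ and $a'$ of $A_{x'}$, named so that $a\le a'$. Multiplying $A_x^{1/(2q)}A_{x'}^{1/(2q)}$ by $\Pi_{x,a}$ on the left and $\Pi_{x',a'}$ on the right cannot increase its Schatten norm. Therefore
\[
a\,\|\Pi_{x,a}\Pi_{x',a'}\|_q^q\le\sqrt{aa'}\,\|\Pi_{x,a}\Pi_{x',a'}\|_q^q\le F_q(A_x,A_{x'}).
\]
So $\Pi_{x,a}\Pi_{x',a'}$ has at most $a^{-1}(v/\eta)^qF_q(A_x,A_{x'})$ singular values above $\eta/v$. The corresponding left singular vectors lie in the range of $\Pi_{x,a}$. Mark them for $(x,a)$.

Do this once for every unordered pair and every choice of eigenvalues. Let $P_{x,a}$ project onto the part of the range of $\Pi_{x,a}$ orthogonal to all vectors marked for $(x,a)$, and let $P_x=\sum_aP_{x,a}$. Then $\|P_{x,a}P_{x',a'}\|\le\eta/v$ for $x\neq x'$ and all $a,a'$. Since $P_xP_{x'}$ consists of at most $v\times v$ such blocks, its norm is at most $\eta$. Each vector marked for $(x,a)$ adds at most $a$ to $\Tr[A_x(\one-P_x)]$, which gives the stated bound.
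\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Let $(T_x)$ attain $\varepsilon(K)$. Apply Lemma~\ref{lem:bin} with $w(x,x')=F_q(A_x,A_{x'})$, and then Lemma~\ref{lem:trim} in each bin with $\eta=1/(3t^2)$. We need contractions which inherit the properties of both $T_x$ and $P_x$. Let $\Gamma_x$ be the spectral projection of $\sqrt{T_x}(\one-P_x)\sqrt{T_x}$ for the interval $[0,\eta^2]$, and put $Z_x:=\sqrt{T_x}\,\Gamma_x$. Then
\[
Z_xZ_x^\dagger\le T_x,\qquad\|(\one-P_x)Z_x\|\le\eta .
\]
For distinct $x,x'$ in the same bin, each of the three terms in
\[
Z_x^\dagger Z_{x'}=Z_x^\dagger(\one-P_x)Z_{x'}+Z_x^\dagger P_x(\one-P_{x'})Z_{x'}+Z_x^\dagger P_xP_{x'}Z_{x'}
\]
has norm at most $\eta$. Hence every bin satisfies \eqref{eq:pave}. Lemmas~\ref{lem:pave} and~\ref{lem:query} give a one-query code with $Kt^6$ bins and $\Pe\le\sum_x\Tr[A_x(\one-Z_xZ_x^\dagger)]$.

By the definition of $\Gamma_x$,
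\[
T_x-Z_xZ_x^\dagger=\sqrt{T_x}(\one-\Gamma_x)\sqrt{T_x}\le\eta^{-2}\,T_x(\one-P_x)T_x\le2\eta^{-2}\big[(\one-P_x)+(\one-T_x)\big].
\]
The last step uses $(X-Y)^\dagger(X-Y)\le2X^\dagger X+2Y^\dagger Y$ with $X=\one-P_x$ and $Y=(\one-P_x)(\one-T_x)$. It follows that
\[
\one-Z_xZ_x^\dagger\le27t^4\big[(\one-T_x)+(\one-P_x)\big].
\]
Lemma~\ref{lem:trim} and \eqref{eq:bin} complete the proof.
\end{proof}

\section{Error exponents}\label{sec:exp}

After recalling the entropic quantities in Section~\ref{sec:def}, we treat i.i.d.\ sources in Section~\ref{sec:iid}, and types and channels in Section~\ref{sec:dual}. The counterexample is in Section~\ref{sec:gap}. From now on, $p$, $\rho^x$, $A_x$ and $d$ refer to a single letter $x\in\cX$.

\subsection{Definitions}\label{sec:def}

For $s>0$ and a state $\sigma$, put $\alpha=1/(1+s)$ and $k_x(s,\sigma)=\Tr[(\rho^x)^\alpha\sigma^{1-\alpha}]$. The auxiliary functions of \cite{CHDH} are
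\begin{align}
E_0(s)&:=\min_\sigma\Big\{-(1+s)\log\sum_xp(x)^\alpha k_x(s,\sigma)\Big\}=-\log\Tr\Big(\sum_xA_x^\alpha\Big)^{1+s},\label{eq:E0}\\
E_0(s,Q)&:=\min_\sigma\Big\{-(1+s)\sum_xQ(x)\log k_x(s,\sigma)-sH(Q)\Big\}.\label{eq:E0Q}
\end{align}
The equality in \eqref{eq:E0} is H\"older duality. Both functions are concave in $s$. The sphere-packing exponents are
\[
\Esps(R):=\sup_{s>0}\{E_0(s)+sR\},\qquad\Esps(R,Q):=\sup_{s>0}\{E_0(s,Q)+sR\}.
\]
Each is convex and non-decreasing in $R$. It is therefore right-continuous, except possibly at the supremum of the rates where it is finite. We call this supremum its \emph{divergence rate}. Letting $s\to\infty$ in \eqref{eq:E0} shows that the divergence rate of $\Esps(R)$ is
\[
H_0^\uparrow:=\log\Big\|\sum_x\Pi_x\Big\|,
\]
where $\Pi_x$ projects onto the support of $\rho^x$. The critical rate is $\Rcr:=-E_0'(1)$, and we call the source \emph{non-degenerate} if $\Rcr<H_0^\uparrow$. For $R\le\Rcr$, the exponent $\Esps(R)$ is attained without feedback \cite{Ren22}.

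The second term of Theorem~\ref{thm:mixed} leads to the \emph{collision exponent}
\begin{equation}\label{eq:Ecol}
\Ecol(R):=\sup_{q\ge2,\ r\ge1}\Big\{rR-\log\sum_x\Big(\sum_{x'}F_q(A_x,A_{x'})^{1/r}\Big)^r\Big\}.
\end{equation}

Let $\varepsilon_n(\lambda)$ and $\varepsilon_n(\lambda,Q)$ denote \eqref{eq:eps} for the i.i.d.\ source and the source of constant type. The following lemma uses only standard methods of hypothesis testing (cf.\ \cite{Dal13,CHDH18,OTB24}). A proof is given in Appendix~\ref{app}.

\begin{lemm}\label{lem:asym}
\begin{enumerate}[(a)]
\item For all $s,\lambda>0$,
\[
\varepsilon_n(\lambda)\le\lambda^{-s}2^{-nE_0(s)},\qquad\varepsilon_n(\lambda,Q)\le(n+1)^{|\cX|}\lambda^{-s}2^{-nE_0(s,Q)}.
\]
\item For $R'>R>0$ we have $\es(R)\le\Esps(R')$. If also $R<H(Q)$, then $\ec(H(Q)-R,Q)\le\Esps(R',Q)$.
\end{enumerate}
\end{lemm}

\subsection{Exponents for i.i.d.\ sources}\label{sec:iid}

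\begin{theo}[Error exponent with classical feedback]\label{thm:iid}
For every i.i.d.\ source and every $R>0$ with $R\ne H_0^\uparrow$,
\begin{equation}\label{eq:sandwich}
\min\{\Esps(R),\Ecol(R)\}\le\es(R)\le\Esps(R).
\end{equation}
Moreover, $\es(R)=\Esps(R)$ in each of the following cases.
\begin{enumerate}[(a)]
\item The states are conditionally pure.
\item The supports of $\rho^x$ and $\rho^{x'}$ intersect only in $0$ whenever $x\ne x'$.
\item The source is non-degenerate and $\Rcr<R<R^*$, for some $R^*>\Rcr$ depending on the source.
\end{enumerate}
One-query codes suffice for the lower bound in \eqref{eq:sandwich}, for pure states, and in case (b). In case (a), every $R\ge H_0^\uparrow$ is achieved with zero error.
\end{theo}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:asym}(b) and right-continuity. For the lower bound, apply Theorem~\ref{thm:mixed} with $K=\lceil2^{nR}\rceil$ and fixed $q,r$. We have $t=O(n)$ and $v\le(n+1)^{|\cX|d}$, so all prefactors are polynomial in $n$. Since $F_q$ is multiplicative under tensor products, the double sum is the $n$th power of the one in \eqref{eq:Ecol}. Lemma~\ref{lem:asym}(a) bounds $\varepsilon_n(K)$, and optimizing over $s,q,r$ gives \eqref{eq:sandwich}.

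(a) Use Theorem~\ref{thm:pure} with the same $K$, and Lemma~\ref{lem:asym}(a). If $R\ge H_0^\uparrow$, the tests $\Pi_{x_1}\otimes\dots\otimes\Pi_{x_n}$ show that $\varepsilon_n(K)=0$.

(b) For $x\ne x'$ we have $\|\Pi_x\Pi_{x'}\|<1$, and so $F_q(A_x,A_{x'})\le d\,\|\Pi_x\Pi_{x'}\|^q\to0$ as $q\to\infty$. Also $F_q(A_x,A_x)=p(x)$. Hence $\Ecol(R)\ge rR$ for every $r$, that is, $\Ecol(R)=\infty$.

(c) Commuting states are covered by (a), so suppose that some pair does not commute. With $a_x=A_x^{1/4}$,
\[
F_4(A_x,A_{x'})=\Tr[a_xa_{x'}a_xa_{x'}]=\Tr[a_x^2a_{x'}^2]-\tfrac12\big\|[a_x,a_{x'}]\big\|_2^2 .
\]
The terms $\Tr[a_x^2a_{x'}^2]$ sum to $2^{-E_0(1)}$. The choice $q=4$, $r=1$ thus gives $\Ecol(R)\ge R+E_0(1)+\gamma$, with a constant $\gamma>0$. By concavity of $E_0$, we have $\Esps(\Rcr)=\Rcr+E_0(1)$. Since $\Rcr<H_0^\uparrow$, the function $\Esps$ is continuous at $\Rcr$. So $\Esps<\Ecol$ in a neighbourhood of $\Rcr$, and \eqref{eq:sandwich} applies.
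\end{proof}

\begin{remark}
Take two equally likely pure states with overlap $c\in(0,1)$. With one query, the source can be compressed without error at the rate $H_0^\uparrow=\log(1+c)$. Without feedback, two strings share a bin at every rate below $1$, and the Helstrom bound gives $\Pe\ge2^{-n-1}c^{2n}$.

The query consists of $\log n+O(1)$ bits. For a one-bit reply this length is optimal up to the additive constant. If Bob had only $o(n)$ possible questions, Alice could answer all of them in advance at no cost in rate.
\end{remark}

\subsection{Duality with channel coding}\label{sec:dual}

For a channel $\mathscr W$ with capacity $C(\mathscr W)$, let
\[
\Espc(R):=\sup_{s>0}\max_P\Big\{-\log\Tr\Big(\sum_xP(x)(\rho^x)^{\frac1{1+s}}\Big)^{1+s}-sR\Big\}
\]
and $R_\infty:=-\log\min_P\|\sum_xP(x)\Pi_x\|$, where $P$ ranges over distributions on $\cX$.

\begin{theo}[Exact duality]\label{thm:dual}
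Let the states $\rho^x$ be conditionally pure.
\begin{enumerate}[(a)]
\item If $0<R<H(Q)$ and $R$ is not the divergence rate of $\Esps(\cdot,Q)$, then
\[
\es(R,Q)=\ec(H(Q)-R,Q)=\Esps(R,Q).
\]
\item If $R_\infty<R<C(\mathscr W)$, then $\ec(R)=\Espc(R)$. Rates $0<R\le R_\infty$ are achieved with zero error.
\end{enumerate}
For pure states, one query and its one-bit reply suffice.
\end{theo}

\begin{proof}
We use the pigeonhole step of \cite{AD82,CHDH}. In a $(K,L)$-code for a uniform source of size $N$, the bins with fewer than $N/(2K)$ elements contain less than half of the source. Some bin with at least $N/(2K)$ elements therefore has average error at most $2\Pe$. This bin, together with its conversation, is a channel code.

(a) For every $R'>R$,
\[
\Esps(R,Q)\le\es(R,Q)\le\ec(H(Q)-R,Q)\le\Esps(R',Q).
\]
The first inequality follows from Theorem~\ref{thm:pure} and Lemma~\ref{lem:asym}(a), the second from the pigeonhole step, and the third from Lemma~\ref{lem:asym}(b). Let $R'$ decrease to $R$.

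(b) Let $\delta_n(M)$ be the minimum of $\sum_{\bx}P(\bx)\Tr[\rho^{\bx}(\one-T_{\bx})]$ over distributions $P$ on $\cX^n$ and tests with $\sum_{\bx}P(\bx)T_{\bx}\le\one/M$. By \cite[Theorem 4.1 and Eq.~(34)]{OTB24},
\begin{equation}\label{eq:OTB}
\lim_{n\to\infty}-\frac1n\log\delta_n(2^{nR})=\Espc(R)\qquad\text{for }R_\infty<R<C(\mathscr W).
\end{equation}
For $R\le R_\infty$, a product distribution and the support projections give $\delta_n(2^{nR})=0$.

As in the proof of Theorem~\ref{thm:pure}, an $(M,L)$-code gives one test for each message, and these sum to at most $L\one$. Averaging the tests of messages with the same codeword shows that $\Pe\ge\delta_n(M/L)$. The converse follows from \eqref{eq:OTB}, since $\Espc$ is convex and finite, hence continuous, on the interval in question.

For achievability, draw $N=\lfloor2^{nR}\rfloor$ codewords independently from a distribution which attains $\delta_n:=\delta_n(2^{nR})$. By Lemma~\ref{lem:chernoff}, their tests sum to at most $t\one$ with probability greater than $1/2$. By Markov's inequality, the average error of these tests is at most $2\delta_n$ with probability at least $1/2$. For some draw, the uniform source on the $N$ messages thus has $\varepsilon(t)\le2\delta_n$. Theorem~\ref{thm:pure} and the pigeonhole step yield a channel code with at least $N/(2t^{12})$ messages, $L\le2t^{12}$ and $\Pe\le4\delta_n$.
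\end{proof}

\subsection{Failure for mixed states}\label{sec:gap}

The classical theory suggests that the term $\Ecol$ in \eqref{eq:sandwich} could be dropped. The next theorem shows that it cannot.

\begin{theo}[An unbounded gap]\label{thm:gap}
For every $c>1$ there are an i.i.d.\ source, with uniform distribution and positive definite states, and a rate $R$ such that
\[
0<\Esps(R)<\infty\qquad\text{and}\qquad\es(R)\le\frac1c\,\Esps(R).
\]
If Alice may attach $O(\log n)$ qubits to her first message, one-query codes for this source attain the exponent $\Esps(R)$.
\end{theo}

We first outline the construction. In a variant of Orlitsky's league problem \cite{Orl90}, Bob learns a set of $\ell$ letters containing $x$. We tilt each of his states slightly towards a common vector $h$. This is nearly invisible to a test for a single $x$. However, $h$ now lies in the linear span of the states of any $\ell$ letters, and a classical record cannot exclude several inputs without excluding their span. A related effect limits error exponents in composite hypothesis testing \cite{MSW22}.

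\begin{proof}
The proof has five steps.

\smallskip\noindent\textbf{1. The source.}
Fix an integer $\ell>12c$. Let $D=4^{\ell^3}$, $|\cX|=D^3$ and $R=\log D$. For each subset $Y\subseteq\cX$ of size $\ell$, take a space $\mathcal U_Y$ of dimension $\ell-1$, and in it the unit vectors $u_{Y,y}$, $y\in Y$, of a regular simplex. They sum to zero, and any $\ell-1$ of them form a basis. Let $\cH=\mathbb Ch\oplus\bigoplus_Y\mathcal U_Y$ with a unit vector $h$, and put
\[
\zeta_{Y,y}:=\sqrt{1-\theta^2}\,u_{Y,y}+\theta h,\qquad\text{so that}\qquad\frac1\ell\sum_{y\in Y}\zeta_{Y,y}=\theta h .
\]
Let $P_x$ project onto the span of the $\zeta_{Y,y}$ with $x\in Y$ and $y\ne x$. At $\theta=0$ these vectors are linearly independent and span $\bigoplus_{Y\ni x}\mathcal U_Y$. Hence $P_x$ is continuous at $\theta=0$, where $\sum_xP_x\le\ell\one$. Fix $\theta\in(0,1)$ with $\sum_xP_x\le(\ell+1)\one$.

For a parameter $s>0$, let $b=|\cX|^{-(1+s)}$ and
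\[
\rho^x:=\frac{P_x+b(\one-P_x)}{\Tr[P_x+b(\one-P_x)]},\qquad p(x):=\frac1{|\cX|}.
\]
The denominator lies between $1$ and $d$. Note that $\ell$, $D$, $d$ and $\theta$ do not depend on $s$.

\smallskip\noindent\textbf{2. The sphere-packing exponent.}
We have $A_x^{1/(1+s)}\le P_x+\one/|\cX|$, so these operators sum to at most $(\ell+2)\one$. By \eqref{eq:E0} and $(\ell+2)^2\le D$,
\begin{equation}\label{eq:lower}
\Esps(R)\ge sR-(1+s)\log(\ell+2)-\log d\ge\frac{sR}2-\log\big((\ell+2)d\big).
\end{equation}
The exponent is finite because $R<\log|\cX|=H_0^\uparrow$.

\smallskip\noindent\textbf{3. An operator inequality.}
Let $J\subseteq[n]$. Call two words in $\cX^J$ \emph{far} if they agree in fewer than $n/\ell^3$ positions. We claim that any $\ell$ pairwise far words $\bx^1,\dots,\bx^\ell$ satisfy
\begin{equation}\label{eq:span}
\sum_{k=1}^\ell\rho^{\bx^k}\ge\kappa\,\proj h^{\otimes J},\qquad\kappa:=b^{2n/\ell}\Big(\frac{\theta^2}d\Big)^n .
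\end{equation}
Let $J'\subseteq J$ be the set of positions $i$ at which $Y_i:=\{x_i^1,\dots,x_i^\ell\}$ has $\ell$ elements. Then $|J\setminus J'|\le\binom\ell2n/\ell^3\le n/\ell$. For $\bk\in[\ell]^{J'}$, define the unit vector
\[
\xi_{\bk}:=\Big(\bigotimes_{i\in J'}\zeta_{Y_i,\,x_i^{k_i}}\Big)\otimes h^{\otimes(J\setminus J')} .
\]
For uniformly random $\bk$ we have $\mathbb E\,\xi_{\bk}=\theta^{|J'|}h^{\otimes J}$. By convexity, $\mathbb E\proj{\xi_{\bk}}\ge\theta^{2n}\proj h^{\otimes J}$.

In any given $\bk$, some value $k$ occurs at most $n/\ell$ times. For this $k$, the $i$th factor of $\xi_{\bk}$ lies in the range of $P_{x_i^k}$ at all but $2n/\ell$ positions. Since $\rho^x\ge P_x/d$ and $\rho^x\ge b\one/d$, we get $\rho^{\bx^k}\ge b^{2n/\ell}d^{-n}\proj{\xi_{\bk}}$. The sum in \eqref{eq:span} therefore obeys this bound for every $\bk$, and averaging over $\bk$ proves the claim.

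\smallskip\noindent\textbf{4. The converse.}
Consider $(K,L)$-codes with $\log K\le nR+o(n)$ and $\log L=o(n)$, and let $n$ be large. Some bin $S$, with first message $z$, has at least $D^{2n-o(n)}$ elements. We pass to a well-spread subset, as is common in communication complexity \cite{GLMWZ16}. For $I\subseteq[n]$ and $\mathbf w\in\cX^I$, let $S_{I,\mathbf w}$ consist of the words of $S$ which equal $\mathbf w$ on $I$. Choose $(I,\mathbf w)$, with $I=\emptyset$ allowed, to maximize $D^{|I|}|S_{I,\mathbf w}|$. Put $S'=S_{I,\mathbf w}$ and $J=[n]\setminus I$.

Then $D^{3|J|}\ge|S'|\ge D^{-n}|S|$, so $|J|\ge n/3-o(n)$. In particular, no word is far from itself on $J$. By maximality, prescribing the letters on a set $I'\subseteq J$ leaves at most $D^{-|I'|}|S'|$ words of $S'$. The number of words of $S'$ which are not far on $J$ from a given word is thus at most
\[
2^nD^{-n/\ell^3}|S'|=2^{-n}|S'| .
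\]

Call a record $u$ \emph{large} if $|S_u\cap S'|>\ell\,2^{-n}|S'|$. For a large record, greedy selection finds $\ell+1$ pairwise far words in $S_u\cap S'$, and at least $\ell$ of them differ from $\hat x_u$. With the state $\tau:=\rho^{\mathbf w}\otimes\proj h^{\otimes J}$, equations \eqref{eq:Pe} and \eqref{eq:span} give
\[
\Pe\ge|\cX|^{-n}\kappa\sum_{u\text{ large}}\Tr[M_u\tau].
\]
Only records beginning with $z$ have $S_u\cap S'\ne\emptyset$. The two identities in \eqref{eq:records} therefore imply
\[
1=\sum_u\frac{|S_u\cap S'|}{|S'|}\Tr[M_u\tau]\le\sum_{u\text{ large}}\Tr[M_u\tau]+L\,\ell\,2^{-n}.
\]
Hence $\Pe\ge|\cX|^{-n}\kappa/2$ for large $n$, and
\[
\es(R)\le\frac{6(1+s)R}\ell+\log\frac{|\cX|d}{\theta^2}.
\]
As $s\to\infty$, the ratio of the lower bound \eqref{eq:lower} to this upper bound tends to $\ell/12>c$. A large $s$ proves the first assertion.

\smallskip\noindent\textbf{5. Adding qubits.}
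This step works for any source, and we return to the notation of Section~\ref{sec:oneshot}. Let $(T_x)$ attain $\varepsilon(K)$, let $\cC$ be a bin from Lemma~\ref{lem:bin}, and form $C_j=C_j(\cC)$ from the contractions $\sqrt{T_x}$. As in Lemma~\ref{lem:pave}, $\|C_j\|\le t$. Alice sends her bin and a quantum fingerprint \cite{BCWW01},
\[
f_x=\frac1{\sqrt\nu}\sum_{i=1}^\nu\omega_{i,x}|i\rangle,\qquad\nu=8t^5,\quad\omega_{i,x}\in\{\pm1\}.
\]
For the contractions $Z_x=\sqrt{T_x}\otimes|f_x\rangle\langle1|$, the $(x,x')$ entry of $C_j$ is multiplied by $\frac1\nu\sum_i\omega_{i,x}\omega_{i,x'}$. If the signs are independent and uniform, the new matrix is an average of $\nu$ independent centred matrices of norm at most $t$. Its Hermitian dilation has dimension at most $Nd$. By the matrix Hoeffding inequality \cite[Theorem 1.3]{Tro12}, its norm exceeds $1/t$ with probability at most $Nd\exp(-\nu/(8t^4))=Nd\,\mathrm e^{-t}$.

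By \eqref{eq:t}, some choice of signs works for all $j$. Lemma~\ref{lem:query}, applied to the state $\rho^x\otimes\proj{f_x}$, then decodes $x$ with probability at least $\Tr[\rho^xT_x]$. So $\Pe\le\varepsilon(K)$. At blocklength $n$ we have $\log\nu=O(\log n)$, and Lemma~\ref{lem:asym}(a) with $K=\lceil2^{nR}\rceil$ completes the proof.
\end{proof}

\section{Discussions}\label{sec:disc}

The sphere-packing exponents which appear in the entropic duality of \cite{CHDH} describe a simple task beyond the critical rate. For pure states they are the optimal exponents, for sources and channels alike, once the decoder may ask for a single bit. For non-degenerate mixed-state sources a short classical conversation still attains them on an interval beyond that rate. It does not always attain them at all rates, and a logarithmic number of qubits can change the exponent of a classical compression task by an unbounded factor.

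Three questions remain. First, we have not determined $\es(R)$ for general mixed states in the range where $\Ecol(R)<\Esps(R)$. Commuting states show that the lower bound in \eqref{eq:sandwich} need not be the answer there, and Theorem~\ref{thm:gap} shows the same for the upper bound. Second, the converse $\Pe\ge\varepsilon(KL)$ covers classical interaction of any kind, so the exponents in Theorem~\ref{thm:iid} cannot be improved by spreading Alice's bits over many rounds. The proof of Theorem~\ref{thm:gap}, in contrast, uses that most of her bits are sent before Bob speaks, and we do not know whether the gap persists otherwise. Third, our channel codes use feedback only after the block. Inputs which adapt to feedback are not covered by the converse in Theorem~\ref{thm:dual}.

\appendix

\section{Remaining proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:asym}(a)}

We follow the argument of \cite[Proposition 4.2]{OTB24}. For a one-shot source, Lagrange duality gives
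\[
\varepsilon(\lambda)=\sup_{Y\ge0}\Big\{\sum_x\min_{0\le T\le\one}\Tr[A_x(\one-T)+YT]-\lambda\Tr Y\Big\}.
\]
By \cite{ACM07}, the inner minimum is at most $\Tr[A_x^\alpha Y^{1-\alpha}]$ for $\alpha=1/(1+s)$. Put $y=\Tr Y$ and $c=\|\sum_xA_x^\alpha\|_{1+s}$. By H\"older's inequality, the expression in braces is at most $cy^{1-\alpha}-\lambda y$. This is positive only if $y<(c/\lambda)^{1+s}$, and so
\begin{equation}\label{eq:renyi}
\varepsilon(\lambda)\le\lambda^{-s}\Big\|\sum_xA_x^\alpha\Big\|_{1+s}^{1+s}.
\end{equation}
For the i.i.d.\ source the right-hand side is $\lambda^{-s}2^{-nE_0(s)}$.

For the source of constant type, let $\sigma_*$ attain \eqref{eq:E0Q}, and put $k_x=k_x(s,\sigma_*)>0$. Then $\sum_xQ(x)k_x(s,\sigma)/k_x\le1$ for every state $\sigma$. Otherwise, since $k_x(s,\cdot)$ is concave, a small step from $\sigma_*$ towards $\sigma$ would increase $\sum_xQ(x)\log k_x(s,\cdot)$. By H\"older duality, $B:=\sum_xQ(x)(\rho^x)^\alpha/k_x$ satisfies $\|B\|_{1+s}\le1$. Keeping only the terms of type $Q$ in $B^{\otimes n}$ gives
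\[
\sum_{\bx\in T_Q^n}(\rho^{\bx})^\alpha\le2^{nH(Q)}\prod_xk_x^{nQ(x)}\;B^{\otimes n}.
\]
Inserting this and the lower bound on $|T_Q^n|$ into \eqref{eq:renyi} proves the second inequality. \qed

\subsection{Proof of Lemma~\ref{lem:asym}(b)}

We use the converse part of the quantum Hoeffding bound \cite{Nag06,ANSV08}. Let $\rho$ and $\omega>0$ be states and let $r>0$. If tests $T_n$ satisfy $\limsup_n\frac1n\log\Tr[T_n\omega^{\otimes n}]<-r$, then
\begin{equation}\label{eq:hoeffding}
\limsup_{n\to\infty}-\frac1n\log\Tr[(\one-T_n)\rho^{\otimes n}]\le\sup_{s>0}\Big\{-(1+s)\log\Tr\big[\rho^{\frac1{1+s}}\omega^{\frac s{1+s}}\big]-sr\Big\}.
\end{equation}
Let $g(s,\sigma)$ denote the expression in braces in \eqref{eq:E0} or \eqref{eq:E0Q}, according to the case. We first show that for $R''$ slightly larger than $R$ and every state $\sigma>0$, the exponent in question is at most
\begin{equation}\label{eq:fixed}
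\sup_{s>0}\{g(s,\sigma)+sR''\}.
\end{equation}

In the i.i.d.\ case we may assume $R<R''<\log|\cX|$, because $\Esps(R')=\infty$ for $R'>\log|\cX|$. The tests of a code, from the proof of Theorem~\ref{thm:pure}, combine to $T_n=\sum_{\bx}\proj{\bx}\otimes T_{\bx}$. Take $\rho=\sum_x\proj x\otimes A_x$ and $\omega=|\cX|^{-1}\one\otimes\sigma$. Then $\Tr[(\one-T_n)\rho^{\otimes n}]=\Pe$ and $\Tr[T_n\omega^{\otimes n}]\le KL|\cX|^{-n}$. Now \eqref{eq:hoeffding} with $r=\log|\cX|-R''$ gives \eqref{eq:fixed}.

For a channel code of type $Q$, take $R<R''<H(Q)$. The tests of the $M$ messages sum to at most $L\one$. By Markov's inequality, some message has error at most $3\Pe$ and a test $T$ with $\Tr[T\sigma^{\otimes n}]\le3L/M$. Let $n_0$ be the least common denominator of $Q$. Up to a permutation, the output state of this message is the $(n/n_0)$th tensor power of $\bigotimes_x(\rho^x)^{\otimes n_0Q(x)}$. Applying \eqref{eq:hoeffding} to blocks of length $n_0$, with $\omega=\sigma^{\otimes n_0}$ and $r=n_0(H(Q)-R'')$, again gives \eqref{eq:fixed}.

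It remains to optimize over $\sigma$. For $\delta\in(0,1)$, let $\Sigma_\delta$ be the compact convex set of states $\sigma\ge\delta\one/d$. On it, $g$ is continuous and convex in $\sigma$, by operator concavity of $\sigma^{1-\alpha}$. It is concave in $s$, because $\alpha\mapsto\log\Tr[A^\alpha B^{1-\alpha}]$ is convex and so is its perspective. Operator monotonicity gives
\[
g\big(s,(1-\delta)\sigma+\delta\one/d\big)\le g(s,\sigma)-s\log(1-\delta)
\]
for every state $\sigma$. By Fan's minimax theorem \cite{Fan53},
\[
\min_{\sigma\in\Sigma_\delta}\sup_{s>0}\{g(s,\sigma)+sR''\}=\sup_{s>0}\min_{\sigma\in\Sigma_\delta}\{g(s,\sigma)+sR''\}.
\]
The right-hand side is at most the sphere-packing exponent at the rate $R''-\log(1-\delta)$. We may choose $R''$ and $\delta$ so that this rate is below $R'$. \qed

\end{document}
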